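\documentclass[journal]{IEEEtran}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{enumerate}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\rmix}{\rho_{\mathrm{mix}}}

\begin{document}

\title{Exact Worst-Case Coverage of Pseudo-Calibrated Conformal Prediction under Distribution Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pseudo-calibration computes a conformal threshold from unlabeled target inputs. Under label-conditional shift, Siahkali, Verma, and Gupta bounded its coverage below by $1-\alpha-\ell-\delta$, where $\ell$ is the source ramp loss and $\delta$ is the average Wasserstein shift times the Lipschitz constant of the margin. We determine the exact worst-case coverage in terms of these quantities, for every calibration size. For moderate shifts, the penalty $\delta$ becomes $\delta/2$. We also find the exact worst case under $\infty$-Wasserstein shift, where an accurate classifier pays no shift penalty up to half the unit margin, and we give sharp bounds for each source margin distribution. Finally, we propose margin-tuned pseudo-calibration, which has nominal coverage without target labels. For accurate classifiers whose margins satisfy a likelihood-ratio condition, its expected set size is asymptotically minimax among all procedures.
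\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onformal} prediction (CP) turns a classifier into a set-valued predictor that contains the true label with a prescribed probability, provided that calibration and test data are exchangeable~\cite{vovk}. When the two come from different domains, the guarantee has to be repaired. Reweighting does so under covariate shift~\cite{tibshirani}. Under transport-type shifts, one can bound the coverage gap~\cite{xu25,correia}, certify the worst-case coverage of a source-calibrated set~\cite{xu26}, or enlarge the source threshold by the largest possible score perturbation~\cite{gendler,aolaritei,long}. We call the last method robust CP.

A different approach calibrates on target inputs and uses the classifier's predictions as labels~\cite{angelman}. Flechsig and Pilz~\cite{flechsig} showed that its coverage is at least $1-\alpha$ minus the error rate of the classifier. Closest to our work, Siahkali, Verma, and Gupta~\cite[Theorem~1]{siahkali} proved that under label-conditional shift its coverage is at least
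\begin{equation}\label{eq:old}
1-\alpha-L_r(f,P)-L_\gamma\rmix .
\end{equation}
Here $L_r(f,P)$ is the source ramp loss, $L_\gamma$ is the Lipschitz constant of the margin, and $\rmix$ is the average Wasserstein shift. Their shift model follows Kumar, Ma, and Liang~\cite{kumar}, whose analysis of linear classifiers bounds the target error by $L_r(f,P)/(1-L_\gamma\rho)$ when no input moves farther than $\rho<1/L_\gamma$. This bound, or the exact worst-case error, can also be inserted into~\cite{flechsig}.

These guarantees add the probability of an empty set to the probability of a wrong prediction. The two losses add up only if the errors are more confident than the inputs that receive empty sets. A shift of limited size must pay to arrange this, and no bound on the error rate accounts for that cost. Worst-case results for a given set~\cite{aolaritei,xu26} do not settle the matter, because the pseudo-calibrated threshold itself moves with the shift.

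We keep the setting of~\cite{siahkali}, which needs neither target labels nor paired observations as in~\cite{doula}. We borrow three further ideas. Jones et al.~\cite{jones} analyzed confidence thresholding through the margin distribution and its log-concavity. Denis and Hebiri~\cite{denis} used unlabeled data to control the expected set size (ESS). Sadinle, Lei, and Wasserman~\cite{sadinle} identified the smallest valid sets by a Neyman--Pearson argument.

We make three contributions. First, we express coverage through sums of pairs of ordered margins, and use this to replace~\eqref{eq:old} by the exact finite-sample worst case, under either the average or the maximal shift. Second, we determine the worst case for each source margin distribution. Finally, we choose the pseudo-calibration level from source margins so that coverage is at least $1-\alpha$. We give conditions under which the resulting ESS is asymptotically minimax, while that of robust CP is not.

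\section{Background and Problem Formulation}

\paragraph{Classifier and Margins}
Inputs lie in $\mathbb R^d$ and labels in $[K]$, with $K\ge2$. A fixed classifier $f$ predicts a label that maximizes the logits $M_f(x)\in\mathbb R^K$. Its margin and confidence are
\begin{align*}
\gamma_f(x,y)&:=M_f(x)_y-\max_{k\ne y}M_f(x)_k,\\
c(x)&:=\gamma_f(x,f(x))=\max_y\gamma_f(x,y).
\end{align*}
Since $\gamma_f(x,y)+\gamma_f(x,y')\le0$ for $y\ne y'$,
\begin{equation}\label{eq:conf}
c(x)\le|\gamma_f(x,y)|\quad\text{for all }x,y.
\end{equation}
Let $\Gamma$ and $\Gamma'$ denote $\gamma_f(X,Y)$ under the source distribution $P$ and the target distribution $Q$, respectively. Let $F$ be the CDF of $\Gamma$, with $F^{-1}(u):=\inf\{t:F(t)\ge u\}$. With $r(t):=\min\{1,(1-t)_+\}$, the source ramp and hinge losses are $L_r(f,P):=\E\,r(\Gamma)$ and $L_h(f,P):=\E(1-\Gamma)_+$.

\paragraph{Pseudo-Calibrated Conformal Prediction}
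Put $N:=n+1$ and let $(X_i,Y_i)$, $i\le N$, be i.i.d.\ from $Q$. The labels are unobserved, and $X_N$ is the test input. For a rank $j\in[n]$, let $T$ be the $j$th smallest of $c(X_1),\dots,c(X_n)$. For a slack $\tau\ge0$, define
\begin{align*}
C_{j,\tau}(x)&:=\{y:\gamma_f(x,y)\ge T-\tau\},\\
\Cov_\tau&:=\PP\big(Y_N\in C_{j,\tau}(X_N)\big),\qquad \Cov:=\Cov_0 .
\end{align*}
Split CP at level $\alpha\in(0,1)$, with score $-\gamma_f$ and pseudo-labels $f(X_i)$, is the case $j=\lfloor\alpha N\rfloor$, $\tau=0$. This is the hard pseudo-calibrated set of~\cite{siahkali}. If $\lfloor\alpha N\rfloor=0$, that set is $[K]$ and always covers.

Let $B\sim\mathrm{Beta}(j,N-j)$. Its mean is $a:=j/N$, and its variance is $\sigma^2:=a(1-a)/(n+2)$. Our results use the convex, nondecreasing function
\[
J(x):=\E(x-B)_+,\qquad x\in\mathbb R,
\]
which satisfies $(x-a)_+\le J(x)\le(x-a)_++\sigma/2$.

\paragraph{Problem Considered}
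Let $W_p$ denote the $p$-Wasserstein distance for the Euclidean norm. We use the assumptions of~\cite{siahkali}, except that we allow equality and $\rho=\infty$ in the shift bound.

\begin{assumption}\label{as:lip}
Each map $x\mapsto\gamma_f(x,y)$ is $L_\gamma$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:shift}
$P_Y=Q_Y$, and $W_\infty(P_{X|y},Q_{X|y})\le\rho$ for every label $y$ of positive probability.
\end{assumption}

Put $\rmix:=\sum_yP_Y(y)W_1(P_{X|y},Q_{X|y})$. Fix $K$, $d$, and $L_\gamma>0$, and call a triple $(f,P,Q)$ that satisfies both assumptions a \emph{model}. We seek the infimum of $\Cov$ over models subject to some of the budgets
\[
L_r(f,P)\le\ell,\qquad L_\gamma\rmix\le\delta,\qquad L_\gamma\rho\le\Delta .
\]
Mixing optimal class-conditional couplings shows that the laws of $\Gamma$ and $\Gamma'$ are within $\delta$ in $W_1$ and within $\Delta$ in $W_\infty$. On the real line, the quantile coupling is optimal for both distances. We always use this coupling, so that
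\begin{equation}\label{eq:coupling}
\E|\Gamma-\Gamma'|\le\delta,\qquad|\Gamma-\Gamma'|\le\Delta\ \text{ a.s.}
\end{equation}

\section{Analytical Results}

We first find the worst-case coverage and then correct the calibration level. Proofs are deferred to the appendix.

\subsection{Exact Coverage Bounds under Distribution Shift}

For a real random variable $Z$, let $Z_{(1)}\le\dots\le Z_{(N)}$ be the order statistics of $N$ independent copies, and define
\[
\Phi(Z):=\frac1N\sum_{i=1}^{N-j}\PP\big(Z_{(i)}+Z_{(i+j)}\ge0\big).
\]

\begin{lemma}\label{lem:pair}
For every $f$, $Q$, and $\tau\ge0$, we have $\Cov_\tau\ge\Phi(\Gamma'+\tau/2)$. If $\Gamma'$ is atomless and $c(X)=|\gamma_f(X,Y)|$ holds $Q$-a.s., then $\Cov=\Phi(\Gamma')$.
\end{lemma}

The lemma eliminates the random threshold. It also shows that larger margins can only improve the bound, even though they may raise the threshold. Minimizing $\Phi$ gives our main result.

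\begin{theorem}\label{thm:main}
Let $n\ge1$, $j\in[n]$, and $\ell\in[0,1]$.
\begin{enumerate}[$(i)$]
\item Let $\delta\ge0$. The infimum of $\Cov$ over models with $L_r(f,P)\le\ell$ and $L_\gamma\rmix\le\delta$ equals
\begin{equation}\label{eq:psi1}
\Psi_1:=\min_{0\le v\le\delta}\Big[J\Big(1-\ell-\frac{\delta-v}{2}\Big)-J(v)\Big]_+ .
\end{equation}
\item Let $0<\Delta<1$, $\kappa:=1-\Delta$, and $\lambda:=\min\{1,2\kappa\}$. The infimum of $\Cov$ over models with $L_r(f,P)\le\ell$ and $L_\gamma\rho\le\Delta$ equals
\begin{equation}\label{eq:psiinf}
\Psi_\infty:=\min_{0\le v\le\ell/\kappa}\Big[J\Big(1-\frac{\ell-\kappa v}{\lambda}\Big)-J(v)\Big]_+ .
\end{equation}
\end{enumerate}
\end{theorem}

Thus~\eqref{eq:psi1} is the best possible bound in terms of the quantities in~\eqref{eq:old}. In a worst case, the shift moves mass $v$ from margin $1$ to the decision boundary, at unit cost. It spends the remaining budget on confident errors, which cost twice as much. For $n=j=1$ and $\ell=0$, the minimization of $\Phi$ reduces to the problem solved by Hoeffding and Shrikhande~\cite{hoeffding} for a sum of two nonnegative i.i.d.\ variables.

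\begin{corollary}\label{cor:closed}
Let $j=\lfloor\alpha N\rfloor\ge1$. In the respective settings of Theorem~\ref{thm:main},
\begin{align}
\Cov&\ge1-\ell-\max\Big\{\alpha+\frac\delta2,\ \delta\Big\}-\frac1{4n+8},\label{eq:c1}\\
\Cov&\ge1-\max\Big\{\alpha+\frac\ell\lambda,\ \frac\ell\kappa\Big\}-\frac1{4n+8}.\label{eq:c2}
\end{align}
The last term can be dropped from~\eqref{eq:c1} if $\delta\le2\alpha-3/N$, and from~\eqref{eq:c2} if $\ell/\kappa\le2\alpha-3/N$. Moreover, $\Psi_1>1-\alpha-\ell-\delta$ whenever $\delta>0$, and $\Psi_\infty>1-\alpha-\ell/\kappa$ whenever $\ell>0$.

For $\tau\ge0$ and $\theta:=1+\tau/2$, the lower bounds~\eqref{eq:psi1}--\eqref{eq:c2} hold for $\Cov_\tau$ with $(\ell,\delta,\Delta)$ replaced by $(\min\{\ell,L_h(f,P)/\theta\},\,\delta/\theta,\,\Delta/\theta)$.
\end{corollary}

Two special cases show the gain over~\eqref{eq:old}. If $L_\gamma\rmix\le2\alpha-3/N$, then
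\[
\Cov\ge1-\alpha-L_r(f,P)-\tfrac12L_\gamma\rmix .
\]
If $L_\gamma\rho\le1/2$ and $L_r(f,P)\le\alpha-3/(2N)$, then
\[
\Cov\ge1-\alpha-L_r(f,P),
\]
which is what~\eqref{eq:old} gives with no shift at all.

The source-tuned sets of~\cite{siahkali} contain the hard sets, so they inherit these lower bounds. The inequality in Lemma~\ref{lem:pair} uses only~\eqref{eq:conf}. The lower bounds therefore also hold for softmax probabilities $p_y(x)$, with $2p_y(x)-1$ in place of $\gamma_f(x,y)$ throughout.

The ramp loss retains little of the margin distribution, and the next result uses all of it. For $e\in[0,1-a]$ and $t\ge0$, define on $(0,1)$
\[
D_{e,t}(u):=\begin{cases}(F^{-1}(u)+t)_+,&u\le e,\\ (F^{-1}(u)-t)_+,&e<u\le e+a,\\ 0,&u>e+a.\end{cases}
\]
This displacement brings the lowest fraction $e$ of the margins to at most $-t$, and the next fraction $a$ to at most $t$.

\begin{theorem}\label{thm:law}
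Fix any source margin distribution $F$.
\begin{enumerate}[$(i)$]
\item For $0<\Delta<\infty$, the infimum of $\Cov$ over models with $\Gamma\sim F$ and $L_\gamma\rho\le\Delta$ equals
\[
\frac1N\sum_{i=1}^{N-j}\PP\big(\Gamma_{(i)}+\Gamma_{(i+j)}\ge2\Delta\big).
\]
\item For $0<\delta<\infty$ and $0<\Delta\le\infty$, let $e^\star$ be the supremum of those $e\in[0,1-a]$ for which some $t\ge0$ satisfies $\|D_{e,t}\|_1<\delta$ and $\|D_{e,t}\|_\infty<\Delta$. The second condition is omitted if $\Delta=\infty$. The infimum of $\Cov$ over models with $\Gamma\sim F$, $L_\gamma\rmix\le\delta$, and $L_\gamma\rho\le\Delta$ differs from $1-a-e^\star$ by at most $\sigma/2\le1/(4\sqrt{n+2})$.
\end{enumerate}
\end{theorem}

For example, let $F$ be continuous and strictly increasing on $\mathbb R$, and let $\delta\ge\Delta$. Then the coverage deficit $e^\star$ solves
\begin{equation}\label{eq:estar}
F^{-1}(e^\star)+F^{-1}(e^\star+a)=2\Delta .
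\end{equation}
It is strictly below the worst-case error $F(\Delta)$, which is the smallest deficit that~\cite{flechsig} can certify from $F$ and $\Delta$.

\subsection{Margin-Tuned Pseudo-Calibration}

Equation~\eqref{eq:estar} indicates how to recover nominal coverage. Setting $a+e^\star=\alpha$ gives $a=\alpha-F(2\Delta-F^{-1}(\alpha))$. Algorithm~\ref{alg} estimates this level from $m$ i.i.d.\ labeled source examples that are independent of the target data. When no positive rank is available, it falls back on robust CP~\cite{gendler,aolaritei}. Like robust CP, it requires an upper bound $\Delta$ on $L_\gamma\rho$.

\begin{algorithm}[t]
\caption{Margin-Tuned Pseudo-Calibration (MTPC)}
\label{alg}
\begin{algorithmic}[1]\small
\REQUIRE Empirical CDF $\hat F$ of $m$ source margins, target inputs $X_{1:n}$, classifier $f$, level $\alpha$, radius $\Delta$.
\STATE Set $\beta=\alpha-\sqrt{\pi/(2m)}-1/(4\sqrt{n+2})$. If $\beta\le0$, return $\hat C(x)=[K]$.
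\STATE Set $\hat z=\hat F^{-1}(\beta)$ and $\hat\jmath=\lfloor N(\beta-\hat F(2\Delta-\hat z))\rfloor$.
\STATE If $\hat\jmath\ge1$, return $\hat C=C_{\hat\jmath,0}$. Otherwise return $\hat C(x)=\{y:\gamma_f(x,y)\ge\hat z-\Delta\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mtpc}
Let $0<\Delta<\infty$. In every model with $L_\gamma\rho\le\Delta$, and for all $m,n\ge1$, MTPC satisfies
\[
\PP\big(Y_N\in\hat C(X_N)\big)\ge1-\alpha .
\]
Suppose further that $F(\Delta)<\alpha$, and that $F$ has a positive density $p$ for which $p(\Delta+x)/p(\Delta-x)$ is nondecreasing in $x$. Put $z:=F^{-1}(\alpha)$ and
\[
s^\star:=1-\alpha+F(2\Delta-z).
\]
Let $\mathcal M$ be the set of models with $\Gamma\sim F$, $L_\gamma\rho\le\Delta$, and $c(X)$ atomless under $Q$. Then
\begin{enumerate}[$(i)$]
\item in every model of $\mathcal M$,
\[
\E|\hat C(X_N)|\le s^\star+\frac{9K}{\alpha-F(\Delta)}\big(m^{-1/2}+n^{-1/2}\big);
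\]
\item there is a model in $\mathcal M$ in which every procedure with marginal coverage at least $1-\alpha$ has ESS at least $s^\star$, even if it is randomized and knows $Q$.
\end{enumerate}
\end{theorem}

Hence target labels cannot reduce the asymptotic worst-case ESS over $\mathcal M$. The ratio condition holds for every positive log-concave density that is symmetric about a point $\mu\ge\Delta$, such as a Gaussian, logistic, or Laplace density.

Robust CP does not attain $s^\star$. Its limiting margin threshold is $z-\Delta$. In the model of Lemma~\ref{lem:real} in which every margin moves away from zero by $\Delta$, this threshold gives ESS $\PP(|\Gamma|\ge z-2\Delta)>s^\star$. When $F(\Delta)\ge\alpha$, we claim only the validity of MTPC.

\section{Numerical Examples}

The numbers in this section evaluate the formulas above and do not come from experiments on data. Table~\ref{tab} compares the guarantees that use only the ramp loss and the shift budgets.

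\begin{table}[t]
\centering
\caption{Coverage lower bounds for $\alpha=0.2$ and $n=4999$, rounded to two decimals. The fifth column is $1-\alpha-\ell/(1-\Delta)$.}
\label{tab}
\begin{tabular}{ccc|ccc}
\toprule
$\ell$&$\delta$&$\Delta$&\cite{siahkali}&\cite{flechsig} with \cite{kumar}&Corollary~\ref{cor:closed}\\
\midrule
0.05&0.2&$\infty$&0.55&--&\textbf{0.65}\\
0.05&0.7&$\infty$&0.05&--&\textbf{0.25}\\
0.15&0.5&0.5&0.15&0.50&\textbf{0.65}\\
0.10&0.8&0.8&0&0.30&\textbf{0.50}\\
\bottomrule
\end{tabular}
\end{table}

Next, let $\Gamma\sim\mathcal N(2,1)$, $\alpha=0.2$, $\delta=\Delta=0.5$, and $m,n\to\infty$. The bound~\eqref{eq:old} is $0.225$. Subtracting the exact worst-case error from $1-\alpha$ gives $0.733$, while the true worst-case coverage from~\eqref{eq:estar} is $0.786$. To guarantee coverage $0.8$, robust CP needs a worst-case ESS of $0.983$. Pseudo-calibration at level $\alpha-F(\Delta)$ needs $0.867$, and MTPC needs $s^\star=0.815$.

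\section{Conclusion}

We determined the worst-case coverage of hard pseudo-calibration at every sample size, given the source ramp loss and either the average or the maximal label-conditional shift. We also found the worst case for each source margin distribution, exactly under the maximal shift and up to $O(n^{-1/2})$ under both budgets. The resulting level correction restores nominal coverage without target labels, and has asymptotically minimax set size under the conditions of Theorem~\ref{thm:mtpc}. The minimax size remains open when the worst-case error exceeds $\alpha$, so that sets with several labels are needed.

\appendix

Throughout, $V\sim\mathrm{Unif}(0,1)$ is independent of all other variables. Let $A(u):=\PP(\mathrm{Bin}(n,u)\ge j)$. This is the CDF of $B$, so $J(x)=\int_0^xA(u)\,du$ for $x\in[0,1]$.

\subsection{Proof of Lemma~\ref{lem:pair}}

For $k\le N$, put $g_k:=\gamma_f(X_k,Y_k)$, and let $T_k$ be the $j$th smallest confidence among the other $n$ points. Call point $k$ covered if $g_k\ge T_k-\tau$. By exchangeability, $N\,\Cov_\tau$ is the expected number of covered points. Relabel the points so that $g_1\le\dots\le g_N$.

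Suppose that point $i+j$ is not covered, and write $t:=T_{i+j}$. At most $j-1$ other points have confidence below $t$. By~\eqref{eq:conf}, some $k\in\{i,\dots,i+j-1\}$ therefore has $|g_k|\ge t$. Since $g_k\le g_{i+j}<t-\tau\le t$, this forces $g_k\le-t$. Hence
\[
g_i+g_{i+j}\le g_k+g_{i+j}<-\tau .
\]
Thus point $i+j$ is covered whenever $g_i+g_{i+j}\ge-\tau$. Summing over $i$ and taking expectations proves the inequality.

Under the additional hypotheses, the confidences equal $|g_k|$ and are a.s.\ distinct and nonzero. For $\tau=0$, point $k$ is then covered if and only if
\begin{equation}\label{eq:event}
g_k>0\quad\text{and}\quad\#\{l:|g_l|<|g_k|\}\ge j .
\end{equation}
When $g_k>0$, the points with margins in $(-g_k,g_k)$ form a block immediately before $k$. So~\eqref{eq:event} holds if and only if $k>j$ and $g_{k-j}+g_k\ge0$. This proves the equality.

\subsection{Auxiliary Lemmas}

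The functional $\Phi$ is invariant under positive scaling, and $Z\le Z'$ a.s.\ implies $\Phi(Z)\le\Phi(Z')$. The inequalities in its definition are weak, so $\Phi(Z+\epsilon)\downarrow\Phi(Z)$ as $\epsilon\downarrow0$. Consequently,
\begin{equation}\label{eq:smooth}
Z\le Z_\epsilon\le Z+2\epsilon\quad\Longrightarrow\quad\Phi(Z_\epsilon)\to\Phi(Z).
\end{equation}
This applies in particular to the atomless variable $Z+\epsilon V$.

\begin{lemma}\label{lem:rank}
Let $Z$ be atomless, and let $U$ be the CDF of $|Z|$ evaluated at $|Z|$, so that $U$ is uniform on $(0,1)$.
\begin{enumerate}[$(i)$]
\item $\Phi(Z)=\E[\ind\{Z>0\}A(U)]$.
\item If $h\ge0$ and $0\le v\le\PP(|Z|\le h)$, then
\[
\Phi(Z)\ge J\big(v+\PP(Z>h)\big)-J(v).
\]
\item For $t\ge0$, let $p_1:=\PP(Z>t)$ and $p_2:=1-a-\PP(Z<-t)$. Then
\[
\min\{p_1,p_2\}-\tfrac\sigma2\le\Phi(Z)\le\max\{p_1,p_2\}+\tfrac\sigma2 .
\]
\end{enumerate}
\end{lemma}

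\begin{IEEEproof}
(i) By the equivalence following~\eqref{eq:event}, $\Phi(Z)$ is the probability that $Z>0$ and that at least $j$ of $n$ independent copies have smaller absolute value. Given $Z$, the number of such copies is $\mathrm{Bin}(n,U)$.

(ii) The event $\{Z>h\}$ is contained in $\{Z>0,\,U\ge v\}$. Since $A$ is nondecreasing, the integral of $A(U)$ over a subset of $\{U\ge v\}$ of probability $q$ is at least $\int_v^{v+q}A$.

(iii) Choose $t'$ with $\PP(|Z|\le t')=a$, and put
\[
p_0:=\PP(Z>t')=1-a-\PP(Z<-t').
\]
If $t\le t'$, then $p_2\le p_0\le p_1$. Otherwise $p_1\le p_0\le p_2$. Also $p_0=\PP(Z>0,\,U>a)$, so (i) gives
\[
-\int_a^1(1-A)\le\Phi(Z)-p_0\le\int_0^aA .
\]
Both integrals equal $\E|B-a|/2\le\sigma/2$.
\end{IEEEproof}

\begin{lemma}\label{lem:real}
Let $(Z,Z')$ be a pair of real random variables with $Z'$ atomless. There is a model whose source and target margins have the laws of $Z$ and $Z'$, such that $L_\gamma\rmix\le\E|Z-Z'|$, Assumption~\ref{as:shift} holds with $L_\gamma\rho=\|Z-Z'\|_\infty$, and $\Cov=\Phi(Z')$.
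\end{lemma}

\begin{IEEEproof}
Write $\bar x:=L_\gamma x_1$ for the scaled first coordinate. Take the logits $\bar x/2$ and $-\bar x/2$ for labels $1$ and $2$, and $-|\bar x|/2-1$ for every other label. The corresponding margins are $\bar x$, $-\bar x$, and $-|\bar x|-1$. So Assumption~\ref{as:lip} holds, and $c(x)=|\bar x|$.

Let $Y$ be uniform on $\{1,2\}$ and independent of $(Z,Z')$. Define source and target inputs by $(\bar X,\bar X')=(Z,Z')$ if $Y=1$, and $(\bar X,\bar X')=(-Z,-Z')$ if $Y=2$, with all other coordinates zero. The true-label margins are $Z$ and $Z'$, and $L_\gamma\|X-X'\|_2=|Z-Z'|$. The equality case of Lemma~\ref{lem:pair} applies.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part (i), lower bound.} By Lemma~\ref{lem:pair} and~\eqref{eq:smooth}, it suffices to prove $\Phi(Z)\ge\Psi_1$ for $Z:=\Gamma'+\epsilon V$. If $\PP(Z<0)\le\ell$, then Lemma~\ref{lem:rank}(ii) with $h=v=0$ gives $\Phi(Z)\ge J(1-\ell)\ge\Psi_1$. Otherwise, choose $b\in(0,\infty]$ such that $S:=\{Z<-b\}$ has probability $\ell$.

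Put $R:=r(\Gamma)$, $D:=(\Gamma-Z)_+$, and $H:=\min\{|Z|,1\}$. Then $\E R\le\ell$, and $\E D\le\delta$ by~\eqref{eq:coupling}. On $\{Z>0\}$ we have
\[
D\ge r(Z)-R=1-H-R,
\]
because $r$ is nonincreasing and $1$-Lipschitz. On $\{Z<0\}$ we have
\[
D\ge(1-R)(1+H).
\]
Indeed, the right-hand side vanishes if $\Gamma\le0$. If $\Gamma>0$, then $1-R=\min\{\Gamma,1\}$ and $D=\Gamma+|Z|$. With $\omega:=1+H\ind\{Z<0\}$, the two bounds combine to
\begin{equation}\label{eq:cost}
D\ge(1-H)\ind\{Z>0\}+(1+H)\ind\{Z<0\}-R\omega .
\end{equation}

We next show that the last term is largest when the ramp loss is placed on $S$. Let $\omega_0:=1+\min\{b,1\}$. Then $\omega\ge\omega_0$ on $S$ and $\omega\le\omega_0$ off $S$. Since $0\le R\le1$, we get $(\ind_S-R)(\omega-\omega_0)\ge0$. Hence
\[
\E[\ind_S\omega]-\E[R\omega]\ge\omega_0(\ell-\E R)\ge0 .
\]
Taking expectations in~\eqref{eq:cost} now gives
\[
\delta\ge\E\big[(1-H)\ind\{Z>0\}+(1+H)\ind\{-b\le Z<0\}\big].
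\]
Substitute $1-H=\int_0^1\ind\{|Z|\le h\}\,dh$ and $1+H=(1-H)+2\int_0^1\ind\{|Z|>h\}\,dh$. The right-hand side becomes $\int_0^1(v_h+2e_h)\,dh$, where
\begin{align*}
v_h&:=\PP(|Z|\le h,\ Z\ge-b),\\
e_h&:=\PP(-b\le Z<-h).
\end{align*}
So some $h\in(0,1)$ satisfies $v_h+2e_h\le\delta$. The two events above and $\{Z>h\}$ partition the complement of $S$. Thus $v_h+\PP(Z>h)=1-\ell-e_h$, and Lemma~\ref{lem:rank}(ii) yields
\begin{align*}
\Phi(Z)&\ge J(1-\ell-e_h)-J(v_h)\\
&\ge J\big(1-\ell-(\delta-v_h)/2\big)-J(v_h).
\end{align*}
Since $0\le v_h\le\delta$ and $\Phi(Z)\ge0$, we conclude that $\Phi(Z)\ge\Psi_1$.

\emph{Part (i), sharpness.} First let $\ell+\delta\le1$. Fix $v\in[0,\delta]$ and $\epsilon\in(0,1)$, and put $e:=(\delta-v)/2$ and $w:=1/(1+\epsilon)$. Let $(Z,Z')$ be the mixture
\[
\begin{cases}
(1,\,-\epsilon V)&\text{with probability }wv,\\
(1,\,-1-\epsilon-\epsilon V)&\text{with probability }we,\\
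(-2-V,\,-2-V)&\text{with probability }\ell,\\
(1+\epsilon V,\,1+\epsilon V)&\text{otherwise.}
\end{cases}
\]
Then $\E\,r(Z)=\ell$ and $\E|Z-Z'|\le v+2e=\delta$. Also $|Z-Z'|\le2+2\epsilon$, so a finite $\rho$ suffices. Only the last component has $Z'>0$. Its values of $|Z'|$ lie above those of the first component and below those of the other two. By Lemmas~\ref{lem:rank}(i) and~\ref{lem:real}, an admissible model has
\[
\Cov=J(1-\ell-we)-J(wv).
\]
Let $\epsilon\to0$ and minimize over $v$. If $\ell+\delta>1$, use the same construction with both $\delta$ and $v$ replaced by $1-\ell$. Its coverage tends to $0\le\Psi_1$.

\emph{Part (ii), lower bound.} By Lemma~\ref{lem:pair} and~\eqref{eq:coupling}, $\Cov\ge\Phi(\Gamma-\Delta)$. By~\eqref{eq:smooth}, it suffices to bound $\Phi(Z)$ for $Z:=\Gamma-\Delta+\epsilon V$. We claim that
\begin{align}
r(\Gamma)&\ge\min\{1,(\kappa-Z)_+\}\nonumber\\
&\ge\frac1\kappa\int_0^\kappa\big(\kappa\ind\{|Z|\le h\}+\lambda\ind\{Z<-h\}\big)\,dh .\label{eq:layer}
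\end{align}
The first inequality holds because $1-\Gamma\ge\kappa-Z$. For the second, there are three cases. If $Z\ge0$, the last expression equals $(\kappa-Z)_+\le1$. If $Z<-\kappa$, it equals $\lambda\le\min\{1,\kappa-Z\}$. If $-\kappa\le Z<0$, it equals $\kappa-|Z|+\lambda|Z|/\kappa$. This is at most $\kappa+|Z|$ because $\lambda\le2\kappa$, and at most $1$ because it is a convex combination of $\kappa$ and $\lambda$.

Taking expectations in~\eqref{eq:layer}, we find an $h$ for which $v:=\PP(|Z|\le h)$ and $e:=\PP(Z<-h)$ satisfy $\kappa v+\lambda e\le\ell$. Lemma~\ref{lem:rank}(ii) gives
\[
\Phi(Z)\ge J(1-e)-J(v)\ge J\Big(1-\frac{\ell-\kappa v}\lambda\Big)-J(v).
\]
Since $v\le\ell/\kappa$ and $\Phi(Z)\ge0$, we obtain $\Phi(Z)\ge\Psi_\infty$.

\emph{Part (ii), sharpness.} First let $\ell\le\kappa$. Fix $v\in[0,\ell/\kappa]$ and $\epsilon\in(0,\kappa)$, and put $e:=(\ell-\kappa v)/\lambda$ and $w:=1/(1+2\epsilon/\kappa)$. Since $\lambda\ge\kappa$, we have $v+e\le\ell/\kappa\le1$. Let $Z:=Z'+\Delta$, where
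\[
Z':=\begin{cases}
-\epsilon V&\text{with probability }wv,\\
-\kappa-\epsilon-\epsilon V&\text{with probability }we,\\
\kappa+\epsilon V&\text{otherwise.}
\end{cases}
\]
On the three components, $r(Z)$ is at most $\kappa+\epsilon$, $\lambda+2\epsilon$, and $0$, respectively. Hence $\E\,r(Z)\le w(\ell+2\epsilon\ell/\kappa)=\ell$. As before, an admissible model has $\Cov=J(1-we)-J(wv)$. Let $\epsilon\to0$ and minimize over $v$. If $\ell>\kappa$, replace $\ell$ by $\kappa$ and take $v=1$. The coverage then tends to $0\le\Psi_\infty$.

\subsection{Proof of Corollary~\ref{cor:closed}}

Apply $J(x)\ge x-a$ to the first terms in~\eqref{eq:psi1} and~\eqref{eq:psiinf}, and drop the positive parts. The resulting expressions are concave in $v$, so they are minimized at an endpoint. Since $J(0)=0$,
\begin{equation}\label{eq:ends}
\begin{aligned}
\Psi_1&\ge1-a-\ell-\max\{\delta/2,\ J(\delta)\},\\
\Psi_\infty&\ge1-a-\max\{\ell/\lambda,\ J(\ell/\kappa)\}.
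\end{aligned}
\end{equation}
The strict inequalities follow from $a\le\alpha$, $\lambda>\kappa$, and $J(x)<x$ for $x>0$.

Next, the Cauchy--Schwarz inequality gives Scarf's bound~\cite{scarf}
\[
2J(x)=x-a+\E|x-B|\le x-a+\sqrt{(x-a)^2+\sigma^2}.
\]
For $x\ge0$, the square root is at most $\max\{a,x-a\}+\sigma^2/(2a)$. Therefore
\begin{equation}\label{eq:J}
J(x)\le\max\{x/2,\ x-a\}+\frac1{4n+8}.
\end{equation}
Inserting this into~\eqref{eq:ends}, and using $\ell/(2\kappa)\le\ell/\lambda$, proves~\eqref{eq:c1} and~\eqref{eq:c2}.

At $x_0:=2a-1/(n+2)$, we have
\[
(x_0-a)^2+\sigma^2\le a^2-\frac a{n+2}+\frac1{(n+2)^2}\le a^2,
\]
so $J(x_0)\le x_0/2$. By convexity, $J(x)\le x/2$ on $[0,x_0]$, and the last term of~\eqref{eq:J} is not needed there. Since $a>\alpha-1/N$, we have $x_0\ge2\alpha-3/N$.

Finally, Lemma~\ref{lem:pair} and scale invariance give $\Cov_\tau\ge\Phi((\Gamma'+\tau/2)/\theta)$. The lower bounds on $\Phi(\Gamma')$ in the proof of Theorem~\ref{thm:main} use only~\eqref{eq:coupling} and $\E\,r(\Gamma)\le\ell$. Apply them to $(\Gamma+\tau/2)/\theta$ and $(\Gamma'+\tau/2)/\theta$. This divides both shift budgets by $\theta$, and
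\[
r\Big(\frac{g+\tau/2}\theta\Big)=\min\Big\{1,\frac{(1-g)_+}\theta\Big\}
\]
is at most both $r(g)$ and $(1-g)_+/\theta$.

\subsection{Proof of Theorem~\ref{thm:law}}

\emph{Part (i).} The stated value is $\Phi(\Gamma-\Delta)$. It is a lower bound by Lemma~\ref{lem:pair},~\eqref{eq:coupling}, and monotonicity. For sharpness, apply Lemma~\ref{lem:real} to $(\Gamma,\,\Gamma-\Delta+\epsilon V)$ with $\epsilon\le\Delta$, and use~\eqref{eq:smooth}.

\emph{Part (ii).} Call $(e,t)$ feasible if it meets the constraints that define $e^\star$. The pair $(0,t)$ is feasible for large $t$. Let $\xi\sim\mathrm{Unif}(0,1)$.

For the lower bound, let $G^{-1}$ be the quantile function of $\Gamma'$, and put $g(u):=G^{-1}(u)+\epsilon(1+u)$. Since $g$ is strictly increasing, $Z:=g(\xi)$ is atomless. Choose $t$ with $\PP(|Z|\le t)=a$, and put $e:=\PP(Z<-t)$. Then $g\le-t$ on $(0,e)$ and $g\le t$ on $(0,e+a)$. Hence, almost everywhere,
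\[
D_{e,t}\le(F^{-1}-g)_+\le\big(|F^{-1}-G^{-1}|-\epsilon\big)_+ .
\]
By~\eqref{eq:coupling} and $\delta,\Delta>0$, the last function meets the constraints strictly. Thus $e\le e^\star$. Lemma~\ref{lem:rank}(iii) applies with $p_1=p_2=1-a-e$, and gives $\Phi(Z)\ge1-a-e^\star-\sigma/2$. Let $\epsilon\to0$, and use~\eqref{eq:smooth} and Lemma~\ref{lem:pair}.

For the upper bound, take a feasible $(e,t)$, and set
\[
Z:=F^{-1}(\xi),\qquad Z':=Z-D_{e,t}(\xi)-\epsilon V .
\]
For small $\epsilon$, Lemma~\ref{lem:real} gives an admissible model with $\Cov=\Phi(Z')$. By construction, $\PP(Z'<-t)\ge e$ and $\PP(Z'<t)\ge e+a$. So $p_1$ and $p_2$ for $Z'$ are both at most $1-a-e$, and $\Cov\le1-a-e+\sigma/2$. Let $e$ tend to $e^\star$.

\subsection{Proof of Theorem~\ref{thm:mtpc}}

Let $\eta:=\sup_t|\hat F(t)-F(t)|$. The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart} states that $\PP(\eta>x)\le2e^{-2mx^2}$ for every $F$ and $x>0$. Integrating gives $\E\eta\le\sqrt{\pi/(2m)}$.

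\emph{Coverage.} The case $\beta\le0$ is immediate. Otherwise, condition on the source sample and put $t:=\hat z-\Delta$. Since $\hat F<\beta$ to the left of $\hat z$,~\eqref{eq:coupling} gives
\begin{equation}\label{eq:v1}
\PP(\Gamma'<t)\le\PP(\Gamma<\hat z)\le\beta+\eta .
\end{equation}
So the fallback set has conditional coverage at least $1-\beta-\eta$.

If $\hat\jmath\ge1$, then $\hat F(2\Delta-\hat z)<\beta\le\hat F(\hat z)$, and hence $t>0$. Also $\hat\jmath\le n$, because $\beta<1$. With $j=\hat\jmath$ and $a=\hat\jmath/N$,
\begin{equation}\label{eq:v2}
a+\PP(\Gamma'\le-t)\le a+F(2\Delta-\hat z)\le\beta+\eta .
\end{equation}
Apply Lemma~\ref{lem:rank}(iii) to $\Gamma'+\epsilon V$. By~\eqref{eq:v1} and~\eqref{eq:v2}, both $p_1$ and $p_2$ are at least $1-\beta-\eta$. By~\eqref{eq:smooth} and Lemma~\ref{lem:pair}, the conditional coverage is at least $1-\beta-\eta-1/(4\sqrt{n+2})$. This bound holds in both branches, and its expectation is at least $1-\alpha$.

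\emph{Part (i).} Put $g_0:=\alpha-F(\Delta)>0$ and $\zeta:=\alpha-\beta+\eta$. Since $z>\Delta$, we have $1-s^\star\ge g_0$. Consider the event $\mathcal E:=\{\zeta+1/N\le g_0/2\}$. On $\mathcal E$, we have $\beta>0$ and
\[
F(\hat z)\ge\beta-\eta=\alpha-\zeta>F(\Delta),
\]
so $\hat z>\Delta$. The likelihood ratio equals $1$ at zero, so $p(2\Delta-x)\le p(x)$ for $x\ge\Delta$. If $\hat z<z$, it follows that
\begin{align*}
F(2\Delta-\hat z)-F(2\Delta-z)&=\int_{\hat z}^zp(2\Delta-x)\,dx\\
&\le F(z)-F(\hat z)\le\zeta .
\end{align*}
If $\hat z\ge z$, the left-hand side is nonpositive. In either case,
\[
\beta-\hat F(2\Delta-\hat z)\ge1-s^\star-2\zeta\ge2/N ,
\]
so $\hat\jmath\ge1$ on $\mathcal E$.

The target confidences are atomless, so $T>0$ a.s.\ and $|\hat C(X_N)|=\ind\{c(X_N)\ge T\}$ on $\mathcal E$. By exchangeability, as in~\cite{siahkali}, the conditional ESS is
\[
1-\hat\jmath/N\le s^\star+2\zeta+1/N .
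\]
Off $\mathcal E$, the size is at most $K$. Markov's inequality now gives
\[
\E|\hat C(X_N)|\le s^\star+(2+2K/g_0)(\E\zeta+1/N).
\]
The claim follows from $2+2K/g_0\le3K/g_0$ and $\E\zeta+1/N\le3(m^{-1/2}+n^{-1/2})$.

\emph{Part (ii).} Take the model of Lemma~\ref{lem:real} for the pair $(\Gamma,\Gamma-\Delta)$. It belongs to $\mathcal M$, and its target margin has density $q(x):=p(x+\Delta)$. We follow the Neyman--Pearson argument of~\cite{sadinle}.

Consider any procedure whose data and randomization are independent of the test pair. Let $\varphi_y(x)$ be the probability that it includes label $y$ at the input with scaled first coordinate $x$ and other coordinates zero. Put $\psi(x):=(\varphi_1(x)+\varphi_2(-x))/2\in[0,1]$. The coverage is $\int\psi(x)q(x)\,dx$, which is at least $1-\alpha$ by hypothesis. The incorrect label in $\{1,2\}$ is included with probability $\int\psi(x)q(-x)\,dx$.

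Let $t:=z-\Delta$ and $\nu:=q(-t)/q(t)$. Since $q(-x)/q(x)$ is nonincreasing,
\[
\big(\psi(x)-\ind\{x\ge t\}\big)\big(q(-x)-\nu q(x)\big)\ge0
\]
for all $x$. Integrating, and using $\int_t^\infty q=1-\alpha\le\int\psi q$, gives
\[
\int\psi(x)q(-x)\,dx\ge\int_t^\infty q(-x)\,dx=F(2\Delta-z).
\]
Adding the coverage shows that the ESS is at least $1-\alpha+F(2\Delta-z)=s^\star$.

\end{document}
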